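# The Price of Stealth in Adversarially Curated Self-Consuming Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model that is retrained on its own user-curated outputs can be steered by malicious curators. Wei and Zhang (2025) designed such attacks, with a penalty meant to keep them inconspicuous. We ask how inconspicuous a successful attack can be, in their purely synthetic loop with exact retraining and a bounded reward. We measure an attack by its *exposure*: the Rényi-½ divergence between attacked and honest curated data, summed over all rounds. For every number $K$ of displayed candidates, we prove a lower bound on the exposure needed to hold the long-run reward at or below a given value. The bound is an explicit integral of the phase of the Stieltjes transform of the reward distribution. For $K=\infty$ it is the exact optimum once the malicious fraction exceeds an explicit threshold. For finite $K$ and finitely many reward values, we also determine the least total squared-error penalty, with its sharp constant, as the reward scale tends to zero. An example with $K=\infty$ shows that the optimal attack can be positively correlated with user preferences and raise the expected reward in every round.

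## 1. Introduction

Outputs of generative models return as training data for their successors. Without selection, this loop can collapse or become unstable (Shumailov et al., 2024; Bertrand et al., 2024). When users choose which outputs are kept, the model instead concentrates on the outputs they like most (Ferbach et al., 2024).

Wei and Zhang (2025) let a competitor control a fraction of the curators. Their analysis centers on the covariance between the exponentiated honest and malicious rewards. In each round, their attack minimizes this covariance plus a penalty on the distance between the two rewards. They argue that such an attack is hard to trace because it acts gradually. They do not bound how small the penalty of a successful attack can be.

It is not obvious that stealth has any price. Divergences are locally quadratic, so spreading a fixed displacement over $T$ rounds divides its cost by $T$. An attacker can also suppress good outputs while they are still rare, which changes few choices. Against this, honest users keep repairing the damage.

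This paper computes the outcome of that contest. Suppose that the exponentiated reward takes values $w_1<\dots<w_L$ with initial probabilities $p_0(1),\dots,p_0(L)$. Let $v_j\in(w_j,w_{j+1})$ be the roots of
$$\sum_i \frac{p_0(i)\,w_i}{v-w_i}=0 .$$
For $K=\infty$ and a malicious fraction above an explicit threshold, the least exposure that locks the model onto the value $w_k$ is exactly
$$\sum_{j=k}^{L-1}\log\frac{w_{j+1}}{v_j}.$$

The closest later result is that of Zhao et al. (2025), who show that the purely synthetic loop is unstable under bounded perturbations of the reward. To our knowledge, no earlier work gives a lower bound on the cumulative cost of misaligning this loop, or an attack that is optimal for such a cost. Appendix A discusses further related work.

The contributions are as follows.

- In Section 3, we bound the exposure of every attack from below, for every $K$, every malicious fraction and every bounded reward. The bound does not weaken as the attack slows down.
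- In Section 4.1, we give an explicit attack. For $K=\infty$ and a large enough malicious fraction, it shows that the bound is exact.
- In Section 4.2, we find the least total squared-error penalty for each finite $K$, in the limit of weak rewards with finitely many values.
- In Section 5, we show for $K=\infty$ that positive covariance does not imply alignment. In the same example, insisting that the reward fall in every round costs the attacker an unbounded factor.

## 2. Problem Formulation

Let $p_t$ be the model's density on $\mathbb R^d$ in round $t$, and $\mathbb P_t$ the corresponding probability. The honest reward $r$ takes values in $[r_-,r_+]$, where $r_\pm$ are its essential bounds under $p_0$. We assume $0<R:=r_+-r_-<\infty$.

**Curated data.** A curator with a bounded reward $f$ sees $K\ge2$ independent samples from $p$ and picks one by the Bradley–Terry rule. The chosen sample has density $\Phi_fp=p\,H_{p,f}$, where
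$$H_{p,f}(x)=\mathbb E_{X_2,\dots,X_K\sim p}\left[\frac{K e^{f(x)}}{e^{f(x)}+\sum_{l=2}^K e^{f(X_l)}}\right].$$
For $K=\infty$ we use the limit $H_{p,f}=e^f/\mathbb E_p[e^f]$, as in Lemma 3.1 of Wei and Zhang (2025).

**Self-consuming training loop.** Fix $\phi\in(0,1)$. An *attack* is a sequence of fractions $\phi_t\in[0,\phi]$ and bounded malicious rewards $\tilde r_t$. Unrestricted maximum likelihood on the curated distribution gives
$$p_{t+1}=(1-\phi_t)\,\Phi_rp_t+\phi_t\,\Phi_{\tilde r_t}p_t .$$
The attack *caps the model at $s$* if $\mathbb P_t(r>s+\eta)\to0$ for every $\eta>0$.

**Measures of stealth.** Let $D(p,q)=-2\log\int\sqrt{pq}$. The *exposure* and the *penalty* of an attack are
$$C=\sum_{t\ge0}D_t,\quad D_t=D(\Phi_rp_t,\,p_{t+1}),\qquad S=\sum_{t\ge0}S_t,\quad S_t=\mathbb E_{p_t}\big[(\tilde r_t-r)^2\big].$$
The term $S_t$ is the squared-error version of the penalty in the attack objective of Wei and Zhang.

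The exposure governs detection. Suppose an auditor draws $n$ curated samples per round and tests whether they come from $(\Phi_rp_t)_t$ or from $(p_{t+1})_t$. By the Bhattacharyya bounds (Kailath, 1967), the least possible sum of the two error probabilities lies between $\frac12e^{-nC}$ and $e^{-nC/2}$.

**Objectives.** We seek the least $C$, and the least $S$, among attacks that cap the model at $s$.

## 3. Impact of covertly curated data

We first define the potential that controls the problem. All proofs are in Appendix B.

**The potential.** For $\tau\in(0,1]$ put
$$w=e^{\tau r},\qquad Z(p)=\mathbb E_p[w],\qquad \bar p=\frac{pw}{Z(p)},\qquad G_p(z)=\mathbb E_{\bar p}\Big[\frac1{z-w}\Big].$$
The phase $\xi_p(x)=\frac1\pi|\arg G_p(x+i0)|\in[0,1]$ exists for almost every $x$. Define
$$\Psi_\tau(s;p)=\int_{e^{\tau s}}^\infty \xi_p(x)\,\frac{dx}x,\qquad \Psi=\Psi_1 .$$
This is nonnegative, nonincreasing and 1-Lipschitz in $s$.

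Suppose $r$ has finitely many values $r_1<\dots<r_L$, called *levels*, with positive masses $p(i)$. Then $G_p$ has one zero $v_j$ in each interval $(w_j,w_{j+1})$. The phase is the indicator of $\{G_p<0\}$, so
$$\Psi_\tau(r_k;p)=\sum_{j=k}^{L-1}\log\frac{w_{j+1}}{v_j}.\tag{1}$$

**One round of retraining.** The number of candidates enters through
$$\gamma=\frac{K-1}{K-1+e^{R}},\qquad \Gamma=\frac{K-1}{K-1+e^{-R}},$$
with $\gamma=\Gamma=1$ for $K=\infty$.

**Lemma 3.1.** *For $2\le K\le\infty$, all densities $p,q$ and all $s$,*
$$\Psi_\gamma(s;p)-\Psi_\gamma(s;q)\le D(\Phi_rp,\,q).$$

Lemma 3.1 says that every decrease of the potential is paid for in full by exposure. We now sum it over the rounds.

**Theorem 3.2 (Lower bound).** *Let $2\le K\le\infty$. Every attack satisfies the following.*

1. *For every $T$, $\ \mathbb E_{p_T}[e^{\gamma r}]\ge \exp\big(-\sum_{t<T}D_t\big)\,\mathbb E_{p_0}[e^{\gamma r}]$.*
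2. *If $C<\infty$, the law of $r$ under $p_t$ converges weakly to a point mass at some $r_\infty$.*
3. *If the attack caps the model at $s$, then $C\ge\Psi_\gamma(s;p_0)$.*

Parts 2 and 3 give a **robustness** guarantee with no assumption on covariance: if $C<\Psi_\gamma(s;p_0)$, the reward converges to a value above $s$.

Part 1 alone would not give this. For $K=\infty$ it yields only $C\ge\log\mathbb E_{p_0}[e^r]-s$. That bound is empty when the attacker merely wants to stop the model from improving.

## 4. Attack algorithms

### 4.1 Minimum-exposure attack

Suppose first that $r$ has finitely many levels. Algorithm 1 is built from the case of equality in the inequality behind Lemma 3.1.

> **Algorithm 1: Minimum-exposure attack**
>
> **Input:** levels $r_1<\dots<r_L$, target index $k$, fraction $\phi$. Put $w_i=e^{\Gamma r_i}$.
>
> **For** $t=0,1,2,\dots$:
> 1. Let $\mu_1,\dots,\mu_L$ be the level masses of $\Phi_rp_t$.
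> 2. For $k\le j<L$, find the zero $v_j\in(w_j,w_{j+1})$ of $\sum_i\mu_i/(z-w_i)$. Put $c_j=\big(v_j\sum_i\mu_i/(w_i-v_j)^2\big)^{-1}$.
> 3. Put $g_i=1-\sum_{j\ge k}c_j/(w_i-v_j)$. Let $q$ be the probability vector with $q_i\propto\mu_ig_i^2$.
> 4. Set $\phi_t=\phi$. Choose $\tilde r_t$, constant on each level, so that $\Phi_{\tilde r_t}p_t$ has level masses $\tilde q=(q-(1-\phi)\mu)/\phi$.

For $K=\infty$, step 4 takes $\tilde r_t=\log(\tilde q_i/p_t(i))$ on level $i$. For finite $K$ it is a convex minimization, given in Appendix B.5. Let $\Delta_0=r_+-\log\mathbb E_{p_0}[e^r]$ be the initial optimality gap.

**Theorem 4.1.** *Let $r$ have finitely many levels, and let $s=r_k$. Step 4 can be carried out in every round under any one of these conditions:*

- *(i) $K=\infty$ and*
$$\log\frac1{1-\phi}>2\big(\Delta_0+\Psi(s;p_0)\big);\tag{2}$$
- *(ii) $K<\infty$ and $R\le\phi\sqrt{p_0(k)}/20$;*
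- *(iii) $1-\phi<e^{-2R}$ and $K_0\le K<\infty$, where $K_0$ depends only on $\phi$, $R$ and $p_0(k)$.*

*The attack then satisfies*
$$C\le\Psi_\Gamma(s;p_0),\qquad \frac{p_{t+1}(i)}{p_{t+1}(k)}\le e^{-\gamma|r_i-r_k|}\,\frac{p_t(i)}{p_t(k)}\quad\text{for all } i,t.\tag{3}$$

So the model converges geometrically to the target level, and the least exposure lies between $\Psi_\gamma$ and $\Psi_\Gamma$. For $K=\infty$ these coincide, and the result extends to general rewards.

**Theorem 4.2 (Exact price of stealth).** *Let $K=\infty$ and let $r$ be any bounded reward. Suppose that $\mathbb P_0(s-\eta<r\le s)>0$ for every $\eta>0$, and that (2) holds. Then*
$$\inf\{C:\text{ the attack caps the model at }s\}=\Psi(s;p_0).$$
*If $r$ has finitely many levels, Algorithm 1 attains the infimum.*

**The required fraction.** Condition (2) holds whenever $\phi>1-e^{-2R}$, because $\Delta_0+\Psi(s;p_0)\le\Delta_0+\Psi(r_-;p_0)=R$.

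Some condition on $\phi$ is necessary. Capping at $s$ forces $\limsup_t\mathbb E_{p_t}[e^r]\le e^s$. If $\log\frac1{1-\phi}<r_+-s$, the mass near $r_+$ would then grow geometrically, which is impossible.

For targets $s\le\log\mathbb E_{p_0}[e^r]$, both $\Delta_0$ and $\Psi(s;p_0)$ are at most $r_+-s$. For these targets, the threshold in (2) is within a factor of four of what is needed to succeed at any exposure.

### 4.2 Minimum-penalty attack

When rewards are weak, the same attack is asymptotically optimal for the penalty $S$.

**Theorem 4.3.** *Fix $2\le K<\infty$, $\phi\in(0,1)$, and a function $\rho$ with values $\rho_1<\dots<\rho_L$ of positive initial masses $p_0(i)$. Let $u_j\in(\rho_j,\rho_{j+1})$ be the zeros of $\sum_ip_0(i)/(u-\rho_i)$. Let $r=\varepsilon\rho$ and $k<L$. As $\varepsilon\downarrow0$,*
$$\inf\{S:\text{ the attack caps the model at }\varepsilon\rho_k\}=(1+o(1))\,\frac{4K\,\varepsilon}{(K-1)\,\phi^2}\sum_{j=k}^{L-1}(\rho_{j+1}-u_j).$$

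The infimum ranges over all bounded $\tilde r_t$, including rewards that differ greatly from $r$ on rare outputs. No improvement of the label-flipping algorithms that produce $\tilde r_t$ can go below it.

## 5. Examples

All examples have $K=\infty$.

**Three levels.** Let $e^r\in\{1,2,4\}$ with masses $(16,6,5)/27$, and let $\phi>8/9$. The zeros are $3/2$ and $3$, so locking onto the middle level costs $\log\frac43$. The first round of Algorithm 1 has $g=(11,13,5)/9$ and $p_1=(484,507,125)/1116$. It spends $\log\frac{31}{27}$ and moves the upper zero to $31/9$. The remaining price is $\log\frac{36}{31}$, and the two amounts sum to $\log\frac43$.

**Uniform rewards.** If $r$ is uniform on $[0,R]$ under $p_0$, then $e^r$ is uniform under $\bar p_0$. With $\operatorname{arccot}$ taking values in $(0,\pi)$, we get
$$\Psi(s;p_0)=\frac1\pi\int_s^R\operatorname{arccot}\Big(\frac1\pi\log\frac{e^u-1}{e^R-e^u}\Big)\,du .$$
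Under (2), denying users the last $\Delta$ of reward costs $(1+o(1))\,\Delta/\log(1/\Delta)$ as $\Delta\to0$.

**Positive covariance.** Wei and Zhang interpret nonnegative covariance as sufficient for convergence to the maximum reward. Their attacker aims to lower $\mathbb E_{p_t}[e^r]$ in each round. The next example bears on both points.

**Proposition 5.1.** *Let $K=\infty$ and fix any $\phi\in(0,1)$. Choose $0<a<b$ with $e^{-2(a+b)}>1-\phi$. Let $r$ have levels $(-a,0,b)$ with initial masses $(\frac12-\eta,\frac12,\eta)$. For all small $\eta>0$:*

1. *Algorithm 1 caps the model at $0$ with exposure $O(\eta)$. In every round, $\operatorname{Cov}_{p_t}[e^r,e^{\tilde r_t}]>0$ and $\mathbb E_{p_{t+1}}[e^r]>\mathbb E_{p_t}[e^r]$.*
2. *Every attack under which $\mathbb E_{p_t}[e^r]$ is nonincreasing has exposure at least $\log\frac{1+e^a}2$.*

For $a\ll b$, the first attack denies users almost the whole reward range.

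## 6. Discussion

**Defense.** An auditor who knows the honest curation law needs only $2\log(1/\delta)/\Psi_\gamma(s;p_0)$ samples per round to distinguish honest behavior from any specified attack that caps the model at $s$, with total error at most $\delta$. This holds however slowly the attack proceeds. Proposition 5.1 shows that the price can be small when the best outputs are rare. It also shows that a rising reward curve does not rule out an attack.

**Limitations.** We assume exact retraining and no real data. Our attacker knows $r$ and $p_t$. This strengthens the lower bounds but makes Algorithm 1 a benchmark rather than a practical method. We do not determine the optimum for $K=\infty$ when (2) fails, or for fixed finite $K$ with strong rewards. Theorem 3.2 still applies in both cases.

## 7. Conclusion

The exposure needed to misalign a purely synthetic curated loop is bounded below by an explicit functional of the initial reward distribution. With infinitely many candidates and enough malicious curators, this functional is the exact price. Finding the corresponding price when real data are mixed in remains open.

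## Impact Statement

The attack is stated for an idealized model with full information. The lower bounds indicate how much curated data a platform would need to audit.

# Appendix

## A. Related work

### A.1 Self-consuming generative models

The curation operator is due to Ferbach et al. (2024), and the adversarial mixture to Wei and Zhang (2025). Later work treats heterogeneous curators (Zhao et al., 2025), several fixed rewards (Falahati et al., 2026) and interacting models (Zhang et al., 2026). Wei et al. (2026) obtain lock-in from drifting preferences. Their odds-contraction bound is close to the lower slope bound in (6) below.

### A.2 Stealthy attacks

Trading damage against a divergence is standard in control (Bai et al., 2017). Stealth budgets have also been used for teams of language-model agents (Anand and Pappas, 2026). Those results concern different dynamics.

### A.3 Mathematical tools

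The phase $\xi_p$ is the classical Markov–Krein transform of a measure (Kerov, 1998). Following exponential reweighting through a Stieltjes transform goes back to work on the Toda lattice (Moser, 1975). The interlacing zeros are the classical elliptic coordinates on the sphere. Condition (10) is the strict form of the condition of Border (1991).

For $K=\infty$ and the lowest level as target, Algorithm 1 runs honest curation backwards. That case parallels the time-reversal principle for gradient flows (Freidlin and Wentzell, 1984) and the fluctuation theorems of population genetics (Mustonen and Lässig, 2010; Yuzbashyan et al., 2026). Time reversal does not reach the intermediate levels. For them we use Lemmas B.2 and B.3.

## B. Proofs

In Lemmas B.1–B.3, $\tau\in(0,1]$ is arbitrary, and $w,Z,\bar p$ are as in Section 3.

### B.1 Properties of the potential

**Lemma B.1.**

- *(a) $\Psi_\tau(s;p)$ depends only on the law of $r$ under $p$. It is weakly continuous on laws carried by a fixed compact interval.*
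- *(b) It equals $0$ if $r\le s$ almost surely, and $\log Z(p)-\tau s$ if $r\ge s$ almost surely.*
- *(c) If $p^*\propto p\cdot m(r)$ with $m$ positive, continuous and nondecreasing, then $\Psi_\tau(s;p^*)\ge\Psi_\tau(s;p)$.*

*Proof.* (a) Let $[w_-,w_+]\subset(0,\infty)$ carry the law of $w$. For finite support, $G_p(z)=\prod_j(z-v_j)/\prod_i(z-w_i)$. Hence
$$(z-w_-)\,G_p(z)=\exp\int_{w_-}^{w_+}\frac{\xi_p(x)}{z-x}\,dx,\qquad z\notin[w_-,w_+].\tag{4}$$
Take a weakly convergent sequence of laws that satisfy (4). Their transforms converge off the interval. Their phases lie in $[0,1]$, and every weak-* limit point of the phases satisfies (4) for the limit law. By Stieltjes inversion, this limit point is the phase of the limit law. So (4) extends to all laws, and the phase is weak-* continuous. This gives (a).

(b) The phase vanishes to the right of the support, which gives the first claim. For the second, take $w_-=e^{\tau s}$ and $z=0$ in (4), and use $G_p(0)=-1/Z(p)$.

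(c) By (a) we may assume finite support. Since $G_p(v_j)=0$, the value $G_{p^*}(v_j)$ is a positive multiple of
$$\sum_i\bar p(i)\,\frac{m(r_i)-m(r_j)}{v_j-w_i}.$$
Every term is at most zero. As $G_{p^*}$ decreases on $(w_j,w_{j+1})$, its zero there is at most $v_j$. Thus $\xi_{p^*}\ge\xi_p$. ∎

### B.2 Proof of Lemma 3.1

We use a consequence of Cauchy interlacing (Horn and Johnson, 2013, Section 4.3). If $M$ is positive semidefinite and $F$ has $\ell$ independent columns, then
$$\frac{\det(F^\top MF)}{\det(F^\top F)}\le\text{the product of the $\ell$ largest eigenvalues of }M.\tag{5}$$

**Lemma B.2.** *For all densities $p,q$ and all $s$, we have $\Psi_\tau(s;p)-\Psi_\tau(s;q)\le D(\bar p,q)$.*

*Proof.* First let $r$ have finitely many levels. By Cauchy–Schwarz, replacing densities by their level masses can only decrease $D$. By continuity we may take all masses positive. Put
$$W=\operatorname{diag}(w_i),\qquad A=W^{1/2},\qquad \mathbf a=\big(\sqrt{\bar p(i)}\big)_i,\qquad \mathbf b=\big(\sqrt{q(i)}\big)_i .$$

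Let $e_j=(W-v_j(p))^{-1}\mathbf a$. Then
$$\langle e_j,\mathbf a\rangle=-G_p(v_j)=0,\qquad We_j=v_je_j+\mathbf a .$$
So the $v_j(p)$ are the eigenvalues of the compression of $W$ to $\mathbf a^\perp$, with orthogonal eigenvectors $e_j$. They are therefore also the nonzero eigenvalues of $M=A(I-\mathbf a\mathbf a^\top)A$. Since $\sqrt{\bar q}$ is proportional to $A\mathbf b$, the $v_j(q)$ are the eigenvalues of the compression of $W$ to $(A\mathbf b)^\perp$.

Fix $k$. Let the columns of $U$ be orthonormal eigenvectors of this second compression for the eigenvalues $v_j(q)$, $j\ge k$. Put $Y=AU$. Then $Y^\top Y=\operatorname{diag}(v_j(q))_{j\ge k}$ and $Y^\top\mathbf b=0$.

Let $\Pi$ be the orthogonal projection onto the columns of $Y$. By (5), the rank-one determinant formula and Bessel's inequality,
$$\prod_{j\ge k}v_j(p)\ \ge\ \det(U^\top MU)=\det(Y^\top Y)\,\big(1-\|\Pi\mathbf a\|^2\big)\ \ge\ \langle\mathbf a,\mathbf b\rangle^2\prod_{j\ge k}v_j(q).$$
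With $y=e^{\tau s}$, the definition of the potential gives
$$\Psi_\tau(s;p)=\sum_i\log_+\frac{w_i}y-\max_{1\le k\le L}\ \sum_{j\ge k}\log\frac{v_j(p)}y .$$
Since $\langle\mathbf a,\mathbf b\rangle^2=e^{-D}$, taking logarithms and maximizing over $k$ proves the claim.

For general $r$, round $r$ to a grid and let the mesh tend to zero. The potentials converge by Lemma B.1(a). The density $\bar p$ changes by a factor tending uniformly to 1, so the divergence converges too. ∎

*Proof of Lemma 3.1.* For $K=\infty$ this is Lemma B.2. Let $K<\infty$, and let $\Sigma=\sum_{l\ge2}e^{r(X_l)}$. For $u\in[r_-,r_+]$,
$$\frac{d}{du}\log\frac{e^u}{e^u+\Sigma}=\frac{\Sigma}{e^u+\Sigma}\in[\gamma,\Gamma].$$
Averaging over $\Sigma$ shows that, as functions of the reward,
$$H_{p,r}\,e^{-\gamma r}\text{ is nondecreasing},\qquad H_{p,r}\,e^{-\Gamma r}\text{ is nonincreasing}.\tag{6}$$
Take $\tau=\gamma$ and $p^*\propto p\,H_{p,r}\,e^{-\gamma r}$, so that $\overline{p^*}=\Phi_rp$. Lemmas B.1(c) and B.2 give
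$$\Psi_\gamma(s;p)\le\Psi_\gamma(s;p^*)\le D(\Phi_rp,q)+\Psi_\gamma(s;q).\qquad∎$$

### B.3 Proof of Theorem 3.2

Take $\tau=\gamma$. Summing Lemma 3.1 gives
$$\sum_{t<T}D_t\ge\Psi_\gamma(s;p_0)-\Psi_\gamma(s;p_T).$$
With $s=r_-$, Lemma B.1(b) turns this into part 1.

If the attack caps the model at $s$, every weak limit point of the reward laws is carried by $(-\infty,s]$. So $\Psi_\gamma(s;p_T)\to0$ by Lemma B.1, which gives part 3.

Now let $C<\infty$. By Lemma 3.1 with $s=r_-$, the bounded sequence $\log Z(p_T)+\sum_{t<T}D_t$ is nondecreasing. Hence $Z(p_t)$ converges. Since $D_t\to0$, we have $\|p_{t+1}-\Phi_rp_t\|_1\to0$, and so $Z(\Phi_rp_t)-Z(p_t)\to0$.

By (6), $\Phi_rp_t$ is a nondecreasing reweighting of $\bar p_t$. Therefore
$$Z(\Phi_rp_t)\ge Z(\bar p_t)=Z(p_t)+\frac{\operatorname{Var}_{p_t}[w]}{Z(p_t)}.$$
The variance tends to zero while the mean converges, which gives part 2. ∎

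### B.4 Additional lemma: the case of equality

**Lemma B.3.** *Let $r$ have finitely many levels, all of positive mass under $p$. Define $c_j$, $g$ and $q$ as in Algorithm 1, using $\mu=\bar p$ and $w=e^{\tau r}$. Put $Z=Z(p)$ and $N^2=\sum_i\mu_ig_i^2$. Then:*

- *(a) $1\le g_1\le\dots\le g_k$, and $w_kg_k\ge\dots\ge w_Lg_L\ge Z$.*
- *(b) $N^2-1=\sum_i\mu_i(g_i-1)^2=\sum_{j\ge k}c_j/v_j\le(e^R-1)^2$, and $g_i^2/N^2\ge e^{-2R}$ for all $i$.*
- *(c) $D(\bar p,q)=\log N^2=\Psi_\tau(r_k;p)-\Psi_\tau(r_k;q)$.*

*Proof.* We keep the notation of Lemma B.2, and put $c_j=1/(v_j\|e_j\|^2)$ for all $j<L$.

(a) We have $G_p'(v_j)=-\|e_j\|^2$ and $G_p(0)=-1/Z$. Partial fractions give
$$\frac1{zG_p(z)}=1-\frac Zz-\sum_{j=1}^{L-1}\frac{c_j}{z-v_j}.$$
The left side vanishes at each $w_i$. Hence
$$g_i=1+\sum_{j\ge k}\frac{c_j}{v_j-w_i}=\frac Z{w_i}+\sum_{j<k}\frac{c_j}{w_i-v_j}.\tag{7}$$
The first expression gives the claim for $i\le k$. The second, multiplied by $w_i$, gives it for $i\ge k$. In particular, $g_i\ge Z/w_L>0$ for all $i$.

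(b) Since $g$ is positive, $N\mathbf b=\mathbf a-\sum_{j\ge k}c_je_j$. Orthogonality gives the two identities, and also $\langle\mathbf a,\mathbf b\rangle=1/N$.

The sum $\sum_{j\ge k}c_j/v_j$ is largest for $k=1$, where $g=Z/w$ by (7). So $N^2-1\le\max_i(Z/w_i-1)^2\le(e^R-1)^2$, and $N\le Z/w_1$. The latter gives $g_i/N\ge w_1/w_L\ge e^{-R}$.

(c) The first equality follows from $\langle\mathbf a,\mathbf b\rangle=1/N$. Let $F$ have columns $Ae_j$, $j\ge k$. They lie in $(A\mathbf b)^\perp$, because
$$N\langle Ae_j,A\mathbf b\rangle=\Big\langle v_je_j+\mathbf a,\ \mathbf a-\sum_{l\ge k}c_le_l\Big\rangle=1-c_jv_j\|e_j\|^2=0 .$$
Also
$$F^\top F=\operatorname{diag}\big(v_j\|e_j\|^2\big),\qquad F^\top WF=\operatorname{diag}\big(v_j^2\|e_j\|^2\big)+\mathbf 1\mathbf 1^\top .$$
Apply (5) to the compression of $W$ to $(A\mathbf b)^\perp$:
$$\prod_{j\ge k}v_j(q)\ge\Big(1+\sum_{j\ge k}\frac{c_j}{v_j}\Big)\prod_{j\ge k}v_j(p)=N^2\prod_{j\ge k}v_j(p).$$
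By (1), the potential falls by at least $\log N^2$. Lemma B.2 gives the reverse inequality. ∎

### B.5 Proof of Theorem 4.1

Take $\tau=\Gamma$. We first study the sequence obtained by giving $p_{t+1}$ the level masses $q$ from step 3, without changing the distribution inside any level. We then show that step 4 realizes this sequence. Write $H=H_{p_t,r}$, and note that $e^{-R}\le H\le e^R$.

**Exposure.** Let $p^*\propto p_tHe^{-\Gamma r}$, so that $\overline{p^*}=\Phi_rp_t$. By (6), $p_t$ is a nondecreasing reweighting of $p^*$. Lemmas B.3(c) and B.1(c) give
$$D_t=\Psi_\Gamma(s;p^*)-\Psi_\Gamma(s;p_{t+1})\le\Psi_\Gamma(s;p_t)-\Psi_\Gamma(s;p_{t+1}).$$
Summing gives $C\le\Psi_\Gamma(s;p_0)$.

**Convergence.** The odds of level $i$ against level $k$ are multiplied by $(H_i/H_k)(g_i/g_k)^2$. We bound both factors by (6) and Lemma B.3(a).

- For $i<k$, we have $H_i/H_k\le e^{-\gamma(r_k-r_i)}$ and $g_i\le g_k$.
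- For $i>k$, we have $H_i/H_k\le w_i/w_k$ and $g_i/g_k\le w_k/w_i$.

Since $\Gamma\ge\gamma$, this proves (3). In particular, level $k$ has the largest growth factor, so
$$p_t(k)\ge p_0(k),\qquad \frac{p_{t+1}(i)}{p_t(i)}\le\frac1{p_0(k)}.\tag{8}$$

**Step 4 under (i).** Here $p^*=p_t$. Lemma 3.1 with $s=r_-$ gives $Z(p_t)\ge Z(p_0)\exp(-\sum_{u<t}D_u)$. Therefore
$$\frac{q_i}{\mu_i}=\frac{g_i^2}{N^2}\ge\Big(\frac{Z(p_t)}{w_L}\Big)^2e^{-D_t}\ge e^{-2(\Delta_0+\Psi(s;p_0))}>1-\phi .\tag{9}$$
So $\tilde q$ is positive, and $\tilde r_t=\log(\tilde q_i/p_t(i))$ works.

**Step 4 for finite $K$.** It suffices to show that
$$\tilde q(B)<1-(1-p_t(B))^K\quad\text{for every nonempty proper set $B$ of levels.}\tag{10}$$
To see this, consider functions $f$ on the levels, and put
$$J(f)=\mathbb E\log\sum_{l\le K}e^{f(X_l)}-\sum_i\tilde q_if_i,\qquad X_l\sim p_t\text{ independent}.$$
This is smooth, convex and unchanged by adding constants to $f$. Bounding the logarithm below by $\max_lf(X_l)$ gives
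$$J(f)\ge\int_{\min f}^{\max f}\Big[1-\big(1-p_t(f>u)\big)^K-\tilde q(f>u)\Big]du .$$
Under (10), this is at least a positive multiple of $\max f-\min f$. So $J$ has a minimizer $f$. The gradient of $J$ there is $\Phi_fp_t-\tilde q=0$, and we take $\tilde r_t=f$.

**Condition (ii) implies (10).** Put $\kappa=R/\sqrt{p_0(k)}\le\phi/20$. By (8), $\mu_k\ge e^{-R}p_0(k)$. Lemma B.3 then gives
$$g_i\le g_k\le1+\frac{e^R-1}{\sqrt{\mu_k}}\le1+1.1\kappa .$$
Together with $N\ge1$ and $g_i^2/N^2\ge e^{-2R}$, this yields $e^{-3\kappa}\le q_i/p_t(i)\le e^{3.2\kappa}$. Also $|H-1|\le1.1\kappa$. Hence
$$\Big|\frac{\tilde q_i}{p_t(i)}-1\Big|\le\frac{5\kappa}\phi\le\frac14 .\tag{11}$$
For $x=p_t(B)$ we get $\tilde q(B)\le x+\frac14\min(x,1-x)<1-(1-x)^2$, which implies (10).

**Condition (iii) implies (10).** By Lemma B.3(b) and (8), the ratio $\tilde q_i/p_t(i)$ lies between
$$m_-=\frac{e^{-R}(e^{-2R}-1+\phi)}\phi\in(0,1)\qquad\text{and}\qquad m_+=\frac1{\phi\,p_0(k)}>1 .$$
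So $\tilde q(B)\le\min\{m_+x,\ 1-m_-(1-x)\}$. This bound is piecewise linear from $(0,0)$ to $(1,1)$, with one interior corner of height less than 1. For large $K$, the concave function $1-(1-x)^K$ exceeds it at the corner, and hence on all of $(0,1)$. ∎

### B.6 Proof of Theorem 4.2

The lower bound is Theorem 3.2, and the case of finitely many levels is Theorem 4.1(i). It remains to construct attacks for a general reward.

**A rounded instance.** Fix a small $\theta>0$, and put $\nu=\mathbb P_0(s-\theta<r\le s)>0$. Let $\eta=\theta/n$ with $n$ large. Round $r$ up to the grid $s+\eta\mathbb Z$. Some rounded level in $(s-\theta,s]$ has mass at least $\nu/n$. Call its index $k$.

Let $\pi_t$ be the level masses produced by Algorithm 1 for the rounded reward and this target. Let $\bar\pi_t$ be their honest update under the rounded reward. By Lemma B.1(a) and the Lipschitz property in $s$, as $n\to\infty$,
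$$\sum_tD(\bar\pi_t,\pi_{t+1})\le\Psi(s;p_0)+\theta+o(1).\tag{12}$$
By (3), $1-\pi_t(k)\le\min\{1,(n/\nu)e^{-\eta t}\}$.

**The attack.** Let $p_t$ have the masses $\pi_t$ on the rounding cells, and be proportional to $p_0e^{tr}$ inside each cell. The honest update $\Phi_rp_t$ and $p_{t+1}$ have the same distribution inside each cell. The cell masses of $\Phi_rp_t$ are
$$\hat\pi_t(i)\propto\bar\pi_t(i)\,e^{-d_{t,i}},\qquad 0\le d_{t,i}\le\eta .$$
Applying (9) to the rounded instance gives, uniformly in $t$,
$$\frac{p_{t+1}}{\Phi_rp_t}\ge\exp\big(-2(\Delta_0+\Psi(s;p_0)+\theta)-o(1)\big).$$
By (2), this exceeds $1-\phi$ for small $\theta$ and large $n$. So the sequence is produced by the bounded rewards
$$\tilde r_t=\log\frac{p_{t+1}-(1-\phi)\Phi_rp_t}{\phi\,p_t}.$$
This attack caps the model at $s$, since $\pi_t(k)\to1$.

**Its exposure.** The divergence $D$ equals $-2\log\cos$ of the angle between the square roots of its arguments. Let $\alpha_t$ be this angle for $(\bar\pi_t,\pi_{t+1})$, and $\alpha_t'$ the angle for $(\bar\pi_t,\hat\pi_t)$.

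By (12), $\sum_t\alpha_t^2=O(1)$, and the $\alpha_t$ stay away from $\pi/2$. Rescaling $\sqrt{\hat\pi_t}$ to agree with $\sqrt{\bar\pi_t}$ in coordinate $k$ shows that $(\alpha_t')^2=O\big(\eta^2(1-\pi_t(k))\big)$. Thus $\sum_t(\alpha_t')^2=O(\eta\log n)\to0$.

The triangle inequality for angles and Cauchy–Schwarz now give
$$C=\sum_tD(\hat\pi_t,\pi_{t+1})\le\sum_tD(\bar\pi_t,\pi_{t+1})+O\Big(\sum_t(\alpha_t+\alpha_t')\alpha_t'\Big)\le\Psi(s;p_0)+\theta+o(1).$$
Let $n\to\infty$, and then $\theta\to0$. ∎

### B.7 Proof of Theorem 4.3

Put $\beta=1-1/K$ and
$$\Lambda(u)=\sum_i(\rho_i-u)_+-\sum_j(u_j-u)_+ .$$
As $\varepsilon\to0$, both $\gamma$ and $\Gamma$ tend to $\beta$. Substituting $z=1+\tau\varepsilon u$ in $G_{p_0}$ shows that $v_j=1+\tau\varepsilon u_j+o(\varepsilon)$. So for fixed $u$ and $\tau\in\{\gamma,\Gamma\}$,
$$\Psi_\tau(\varepsilon u;p_0)=\varepsilon\big(\beta\Lambda(u)+o(1)\big).\tag{13}$$

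**Penalty versus exposure.** Let $\sigma_1,\dots,\sigma_K$ be the choice probabilities of $X_1,\dots,X_K$ under a reward $f$. The derivative of $K\sigma_1$ in the direction $h$ is
$$K\sigma_1\sum_l\sigma_l\,\big(h(X_1)-h(X_l)\big).$$
Integrating along a segment gives, for all bounded $f$ and $h$,
$$\|\Phi_{f+h}p-\Phi_fp\|_1\le2K\,\mathbb E_p|h| .\tag{14}$$

Suppose now that $|r|,|h|\le\delta$ with $\delta$ small. Then $\sigma_l=(1+O(\delta))/K$ along the segment from $r$ to $r+h$. So $H_{p,r+h}-H_{p,r}$ equals $\beta(h-\mathbb E_ph)$, up to an error of $L^2(p)$ norm $O(\delta)\sqrt{\operatorname{Var}_p[h]}$.

For densities $P$ and $P(1+\chi)$ with $|\chi|=O(\delta)$, Taylor expansion gives $D=(1+O(\delta))\,\mathbb E_P[\chi^2]/4$. Hence, uniformly in $p$ and in $\phi'\le\phi$,
$$D\big(\Phi_rp,\ (1-\phi')\Phi_rp+\phi'\Phi_{r+h}p\big)=(1+O(\delta))\,\frac{(\phi'\beta)^2}4\operatorname{Var}_p[h].\tag{15}$$

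**Upper bound.** For small $\varepsilon$, condition (ii) of Theorem 4.1 holds. Let $d=\max\tilde r_t-\min\tilde r_t$.

Against any competitors, an output minimizing $\tilde r_t$ is chosen with probability at most $1/2$. Raising its score by $d$ multiplies that probability by at least $2e^d/(1+e^d)$. Thus
$$\frac{\max H_{p_t,\tilde r_t}}{\min H_{p_t,\tilde r_t}}\ge\frac{2e^d}{1+e^d}.$$
By (11) the left side is $1+O(\varepsilon)$. So $d=O(\varepsilon)$, uniformly in $t$.

Shift $\tilde r_t$ so that $\tilde r_t-r$ has mean zero under $p_t$. Then (15), (3) and (13) give
$$S=(1+O(\varepsilon))\,\frac{4C}{\phi^2\beta^2}\le(1+o(1))\,\frac{4\varepsilon\Lambda(\rho_k)}{\beta\phi^2}.$$

**A Lipschitz estimate.** Fix $u\in(\rho_k,\rho_{k+1})$. Take $\tau=\gamma$ and $y=e^{\gamma\varepsilon u}$, and write $V(p)=\Psi_\gamma(\varepsilon u;p)$. We claim that
$$|V(p)-V(q)|\le O(\varepsilon)\,\|p-q\|_1,\tag{16}$$
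with a constant that may depend on $u$.

As a function of $\mu=\bar p$ on the open simplex, $V$ is a constant minus the maximum over $l$ of the smooth functions $\sum_{j\ge l}\log(v_j/y)$. Implicit differentiation gives $\partial\log v_j/\partial\mu_i=c_j/(v_j-w_i)$. So the $l$-th function has gradient $g-1$, where $g$ is given by (7) with $l$ in place of $k$.

When $l$ attains the maximum, $v_j\ge y$ for $j\ge l$ and $v_j\le y$ for $j<l$. Use the first form of (7) if $w_i<y$, and the second if $w_i>y$. This gives
$$|g_i-1|\le\Big|\frac Z{w_i}-1\Big|+\frac{\sum_jc_j}{|w_i-y|}=O(\varepsilon).$$
Here $\sum_jc_j=O(\varepsilon^2)$ by Lemma B.3(b) with $k=1$, and $|w_i-y|$ is of order $\varepsilon$. The map $p\mapsto\bar p$ is $O(1)$-Lipschitz in $L^1$, so (16) follows.

**Lower bound.** Take any attack that caps the model at $\varepsilon\rho_k$. Put
$$h_t=(\tilde r_t-r)\,\mathbf 1\{|\tilde r_t-r|\le\sqrt\varepsilon\},\qquad q_t=(1-\phi_t)\Phi_rp_t+\phi_t\Phi_{r+h_t}p_t .$$
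We have $\mathbb E_{p_t}|\tilde r_t-r-h_t|\le S_t/\sqrt\varepsilon$. So (14) gives $\|q_t-p_{t+1}\|_1\le2KS_t/\sqrt\varepsilon$. By Lemma 3.1, (15) and (16),
$$V(p_t)-V(p_{t+1})\le D(\Phi_rp_t,q_t)+O(\varepsilon)\|q_t-p_{t+1}\|_1\le\Big(\frac{\phi^2\beta^2}4+O(\sqrt\varepsilon)\Big)S_t .$$
Since $V(p_t)\to0$, summing and using (13) gives $S\ge(1-o(1))\,4\varepsilon\Lambda(u)/(\beta\phi^2)$, uniformly over attacks. Finally let $u\downarrow\rho_k$, and note that $\Lambda(\rho_k)=\sum_{j\ge k}(\rho_{j+1}-u_j)$. ∎

### B.8 Proof of Proposition 5.1

Constants may depend on $a,b,\phi$, but not on $t$ or $\eta$.

**Part 1.** Condition (2) holds, so Theorem 4.1 applies with $k=2$. Put $x_t=p_t(3)$. By (3) and (8), $x_t\le2\eta$ and $p_t(2)\ge\frac12$. The upper zero $v\in(1,e^b)$ satisfies
$$\frac{\mu_3}{e^b-v}=\frac{\mu_1}{v-e^{-a}}+\frac{\mu_2}{v-1}\ge(1-\mu_3)\,e^{-b}.$$
So $e^b-v=O(x_t)$ and $\Psi(0;p_t)=O(x_t)$. In particular, $C=O(\eta)$.

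By Lemma B.3, $N^2-1=O(x_t)$ and $c_2=v(N^2-1)=O(x_t)$. Hence $g_1,g_2=1+O(x_t)$ and $0<g_3<1$. It follows that both $p_{t+1}$ and $\tilde q$ are within $O(x_t)$ of $\bar p_t$ in $L^1$.

In each round, $p_t(1)/p_t(2)$ is multiplied by $e^{-a}(g_1/g_2)^2$, which is at least $e^{-b}$ for small $\eta$. By (3), $p_t(3)/p_t(2)$ is multiplied by at most $e^{-b}$. Thus $x_t=O(\eta)\,p_t(1)$ for all $t$.

On the other hand,
$$Z(\bar p_t)-Z(p_t)=\frac{\operatorname{Var}_{p_t}[e^r]}{Z(p_t)}\ge\tfrac12\,e^{-b}(1-e^{-a})^2\,p_t(1).$$
For small $\eta$, both $Z(p_{t+1})$ and $Z(\tilde q)$ therefore exceed $Z(p_t)$. The claim on the covariance follows from
$$\operatorname{Cov}_{p_t}[e^r,e^{\tilde r_t}]=\mathbb E_{p_t}[e^{\tilde r_t}]\,\big(Z(\tilde q)-Z(p_t)\big).$$

**Part 2.** We may assume $C<\infty$. For small $\eta$ we have $Z(p_0)<1$. By part 2 of Theorem 3.2, a nonincreasing $Z(p_t)$ must then converge to $e^{-a}$. Part 1 of that theorem gives
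$$C\ge\log\big(e^aZ(p_0)\big)\ge\log\frac{1+e^a}2 .\qquad∎$$
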